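# Martingale Barrier Certificates for Finite-Horizon Safety of Brownian Motion with Drift: Obstacles and the Rate $d^{-5/3}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-horizon safety verification for Brownian motion with constant drift and constant nondegenerate covariance, in a bounded connected safe set with real-analytic boundary. Polynomial barrier functions that satisfy Kolmogorov's equation as an inequality are known to be complete for this problem. We ask what is lost if the equation is kept exact, so that the barrier is a polynomial martingale. Such barriers are complete if and only if every eigenmode of the safety probability continues, as a solution of its eigenvalue equation, through every obstacle enclosed by the safe set. If there is an obstacle, this fails for almost every drift. If there is none, the best bound of degree $d$ exceeds the true exit probability by $\Theta(d^{-5/3})$, in every dimension. For spherical shells with isotropic noise and no drift, completeness holds exactly when the dimension is three and the inner radius is an integer multiple of the thickness.

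## 1 Introduction

A stochastic system is safe over a finite horizon if it leaves a prescribed region during that time with at most a prescribed probability. Barrier certificates prove such statements without computing the probability [3,4].

Xue [1] obtained a barrier-like condition by relaxing the parabolic problem for the exit probability. The differential equation, the boundary condition and the initial condition all become inequalities. For uniformly elliptic systems with a regular bounded safe set, a polynomial satisfies these inequalities whenever safety holds with a strict margin.

We ask whether the differential equation has to be relaxed at all. The resulting inequality is the only constraint imposed on the whole space-time cylinder. If it is kept as an equation, the barrier is a martingale along the process and is determined by its initial values. Positivity then has to be checked only on the boundary of the cylinder.

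The question requires a rich supply of polynomial solutions. We answer it for constant coefficients, which includes the first example of [1]. Throughout, the safe set is bounded and connected and has real-analytic boundary.

Our contributions are the following.

1. We give a sufficient and necessary spectral condition for completeness of martingale barriers. If the safe set encloses an obstacle, the condition fails for almost every drift.
2. Without obstacles, we prove matching bounds of order $d^{-5/3}$ on the conservatism of degree-$d$ martingale barriers. A safety margin $\eta$ therefore costs degree $\Theta(\eta^{-3/5})$.
3. For isotropic noise without drift, we classify the spherical shells on which completeness survives. We also compute the positive probability that martingale barriers assign to hitting a single point.

### Related Work

Converse theorems for barriers with a relaxed equation appear in [1,2], without rates. Upper bounds on the error of sum-of-squares (SOS) hierarchies for exit problems without a horizon are given in [5]. Exact solutions of the heat equation are used to study one-dimensional crossing probabilities in the method of images [6], also through linear programming [7].

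The closest results are the Runge theorems of Jones [8], Diaz [9], and Enciso, García-Ferrero and Peralta-Salas [10]. Qualitative completeness without obstacles follows readily from them. They give no rate. With obstacles they show that some solution cannot be approximated, but they do not decide whether the exit probability can. Polynomial solutions also serve as Trefftz spaces, for which fast convergence to smooth solutions is observed in [11]. The exit probability is discontinuous where the initial and lateral boundaries meet, and we know of no earlier sharp rate in that case.

We borrow the time shift of [1], Jones's fundamental solution supported in a strip [12], and the combination of duality and three-spheres inequalities used in quantitative Runge approximation [13]. Rescaling polynomials near a singularity goes back to Bernstein.

**Notations.** We write $\rho(x)=\operatorname{dist}(x,\partial\mathcal X)$, and $\partial_\nu$ is the outward normal derivative. The commutator is $[L,\chi]w=L(\chi w)-\chi Lw$. Positive constants $c,C$ may depend on the system, the horizon and fixed sets. They never depend on $d,\Lambda,s,v$ or on the parameters $A,B$ below. We write $f\asymp g$ if $cg\le f\le Cg$. A heat polynomial is a polynomial solution of $\partial_tw=\Delta w$.

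## 2 Preliminaries

Consider the system
$$dX(t)=b\,dt+\sigma\,dW(t),\qquad X(t)\in\mathbb R^n .$$

**Assumption 1.** The coefficients $b,\sigma$ are constant, and $\sigma\sigma^\top$ is positive definite.

After a linear change of coordinates, $\sigma\sigma^\top=2I$ and the generator is $L=\Delta+b\cdot\nabla$. It is symmetric for $d\varpi=e^{b\cdot x}dx$. We also write $d\varpi$ for surface measure with the same weight. With $\beta=|b|^2/4$,
$$e^{b\cdot x/2}(L+\beta)\varphi=\Delta(e^{b\cdot x/2}\varphi).\tag{1}$$

**Assumption 2.** The safe set $\mathcal X$ is a bounded connected open set with real-analytic boundary, lying locally on one side of it. The initial set $\mathcal X_0\subset\mathcal X$ is compact and nonempty.

For example, $\mathcal X$ may be a bounded component of $\{g>0\}$, where $g$ is a polynomial with $\nabla g\ne0$ on $\partial\mathcal X$. An *obstacle* is a bounded component of $\mathbb R^n\setminus\overline{\mathcal X}$. Let $\widehat{\mathcal X}$ be the union of $\overline{\mathcal X}$ and all obstacles.

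Fix $T>0$. Let $\tau$ be the exit time from $\mathcal X$, and put
$$p(x,t)=\mathbb P_x(\tau\le t),\qquad \epsilon_*=\max_{\mathcal X_0}p(\cdot,T).$$
Let $\mathcal H_d$ be the space of real polynomials $v(x,t)$ of total degree at most $d$ with $\partial_tv=Lv$. Its elements are
$$v=\sum_j\frac{t^j}{j!}L^jq,\qquad q\in\mathbb R[x],\quad\deg q\le d.\tag{2}$$
A *martingale barrier* is such a polynomial satisfying
$$v\ge1\ \text{ on }\partial\mathcal X\times[0,T],\qquad v(\cdot,0)\ge0\ \text{ on }\overline{\mathcal X}.$$
These conditions involve only the set
$$\Sigma=(\partial\mathcal X\times[0,T])\cup(\overline{\mathcal X}\times\{0\}),$$
whose two parts we call the side and the base.

Let $\epsilon_d$ be the infimum of $\max_{\mathcal X_0}v(\cdot,T)$ over martingale barriers in $\mathcal H_d$. Optional stopping gives $\epsilon_*\le\epsilon_d\le1$. Put $\epsilon_\infty=\lim\epsilon_d$. We call martingale barriers *complete* if $\epsilon_\infty=\epsilon_*$.

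**Problem 1.** Decide when martingale barriers are complete, and find the order of $\epsilon_d-\epsilon_*$.

**Remark 1.** Some restriction on the dynamics is unavoidable. A polynomial solution has $L^jq=0$ for some $j$. For the Ornstein–Uhlenbeck process in Example 2 of [1], the generator acts invertibly on leading forms of positive degree. All polynomial martingales are then constant.

## 3 Barrier-like Conditions

We first state five lemmas, whose proofs are in Appendix A. We then characterize completeness and determine the rate.

### 3.1 Estimates for Exit Probabilities

**Lemma 1 (Excess of a barrier).** Let $v$ be a martingale barrier. Put $q=v(\cdot,0)$, and $f=v-1$ on the side. Then $v\ge p$. For $x\in\mathcal X_0$,
$$(v-p)(x,T)\le C\Big(\int_{\mathcal X}\rho q+\int_0^T\!\!\int_{\partial\mathcal X}f\Big).$$
Conversely, each of the quantities
$$\int_{\mathcal X}\rho q,\qquad\int_0^{T/2}\!\!\int_{\partial\mathcal X}f,\qquad\sup_{t\le T/2}\int_{\mathcal X}\rho\,(v-p)(\cdot,t)$$
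is at most $C(v-p)(x,T)$.

Let $\psi_s$ solve $L\psi_s=s\psi_s$ in $\mathcal X$, with $\psi_s=1$ on $\partial\mathcal X$. It is holomorphic in $s$ off the Dirichlet spectrum of $L$, which lies in $(-\infty,0)$. For $\operatorname{Re}s\ge0$ it equals $\mathbb E_xe^{-s\tau}$.

**Lemma 2 (Laplace transform of the exit time).**

(i) If $\operatorname{Re}s\ge0$, then $|\psi_s|\le1$ and $|\nabla\psi_s|\le C|s|^{1/2}$. If $s>0$, then $0<\psi_s\le Ce^{-c\sqrt s\rho}$.

(ii) There is an integer $M\ge2$ such that, for $s\notin(-\infty,0]$,
$$|\psi_s|\le C\big(\cos\tfrac{\arg s}2\big)^{-M}(1+|s|^{1/2}\rho)^{-3}.$$

### 3.2 Approximation by Polynomial Martingales

The next lemma identifies separated solutions that can be approximated with exponential accuracy.

**Lemma 3 (Polynomial approximation).** Suppose there is no obstacle. There is $C_1$ such that the following holds for all large $\Lambda$. If $d\ge C_1\Lambda^{3/2}$ and $s=re^{3\pi i/4}$ with $e^{-\Lambda}\le r\le\Lambda^2$, then some $v\in\mathcal H_d+i\mathcal H_d$ satisfies
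$$|v-e^{st}\psi_s|\le e^{-\Lambda}\quad\text{on }\overline{\mathcal X}\times[0,T].$$

For $v$ as in (2), define
$$\hat v(x,s)=\sum_jL^jq(x)\,s^{-j-1},\qquad Q(s)=\int_{\mathcal X}\hat v\,d\varpi .$$
Both are polynomials in $1/s$, and $(s-L)\hat v=q$.

**Lemma 4 (Laplace transform of a barrier).** Let $\Lambda=d^{2/3}$ and $e^{-\Lambda}\le\eta\le1$. Let $v\in\mathcal H_d$ be a martingale barrier with $(v-p)(x_0,T)\le\eta$ for some $x_0\in\mathcal X_0$. There is a constant $C_2$ such that, for $|s|\ge C_2\Lambda^2$:

(i) $|Q(s)|\le e^{C\Lambda}$;

(ii) $|Q(s)|\le C\eta|s|^{-1/2}$ if $s<0$;

(iii) $\big|Q(s)-s^{-1}\int_{\mathcal X}\psi_s\,d\varpi\big|\le C\eta|s|^{-1/2}$ if $\operatorname{Re}s\ge0$.

The last lemma recovers a solution inside an obstacle from its values around it.

**Lemma 5 (Jones [12]).** For every $\delta>0$, the operator $\partial_t-L$ has a locally integrable fundamental solution $E$ supported in $\{0\le t\le\delta\}$. Hence, for $\chi\in C_c^\infty(\mathbb R^n)$ and $v\in\mathcal H_d$,
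$$\chi v=-E*\big([L,\chi]v\big).\tag{3}$$

### 3.3 Sufficient and Necessary Conditions for Completeness

Expand the safety probability as
$$1-p(x,t)=\sum_\lambda e^{-\lambda t}u_\lambda(x).\tag{4}$$
Here $\lambda>\beta$ runs over the distinct Dirichlet eigenvalues of $-L$, and $u_\lambda$ is the projection of $1$ onto the eigenspace in $L^2(\varpi)$. Elliptic estimates give $\|u_\lambda\|_{C^1}\le C\lambda^C$. By Weyl's law, (4) converges in $C^1(\overline{\mathcal X})$, uniformly for $t$ bounded away from zero.

An eigenfunction is *extendable* if it continues to a solution of its eigenvalue equation in the interior of $\widehat{\mathcal X}$.

**Theorem 1 (Completeness).** Under Assumptions 1 and 2, martingale barriers are complete if and only if every $u_\lambda$ is extendable. In particular, completeness does not depend on $T$ or $\mathcal X_0$, and it holds if there is no obstacle.

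**Proof. Part (i): Sufficiency.**

*Step 1: Each mode is approximable.* Since the boundary is analytic, an extendable $u_\lambda$ solves its equation in a neighbourhood of $\widehat{\mathcal X}$ [14]. Let $\mu$ be a measure on $\overline{\mathcal X}\times[0,T]$ that annihilates every $\mathcal H_d$. Let $\mu_\lambda$ be the $x$-marginal of $e^{-\lambda t}\mu$.

The Taylor coefficients in $\zeta\in\mathbb C^n$ of $e^{\zeta\cdot x+(\zeta\cdot\zeta+b\cdot\zeta)t}$ are polynomial solutions. So $\int e^{\zeta\cdot x}d\mu_\lambda$ vanishes on the quadric $\zeta\cdot\zeta+b\cdot\zeta+\lambda=0$. This quadric is nonsingular because $\lambda>\beta$. The quotient of the transform by the defining polynomial is therefore entire.

By Malgrange's theorem [15, Theorem 7.3.2], it follows that $\mu_\lambda=(L^*+\lambda)U$ for a compactly supported distribution $U$, where $L^*=\Delta-b\cdot\nabla$. Since $U$ is analytic off $\overline{\mathcal X}$, it is supported in $\widehat{\mathcal X}$. Thus
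$$\int u_\lambda\,d\mu_\lambda=\langle U,(L+\lambda)u_\lambda\rangle=0 .$$
By Hahn–Banach, $e^{-\lambda t}u_\lambda$ is a uniform limit of polynomial solutions.

*Step 2: Time shift.* By (4), the same holds for $p(x,t+\delta)+\delta$ for each $\delta>0$. An approximant within $\delta$ is a martingale barrier. Hence $\epsilon_\infty\le\max_{\mathcal X_0}p(\cdot,T+\delta)+2\delta$. Let $\delta\downarrow0$.

**Part (ii): Necessity.**

Take barriers $v_k$ with $\max_{\mathcal X_0}v_k(\cdot,T)\to\epsilon_*$. Apply Lemma 1 at a maximizer of $p(\cdot,T)$ on $\mathcal X_0$. It gives $v_k\to p$ in $L^1_{\rm loc}(\mathcal X\times(0,T/2))$. By interior estimates, all derivatives converge locally uniformly.

Choose $\chi\in C_c^\infty(\operatorname{int}\widehat{\mathcal X})$ equal to $1$ near the closures of the obstacles. Then $\nabla\chi$ has compact support in $\mathcal X$. Apply (3) to $1-v_k$ with $\delta=T/4$, and pass to the limit. On $\mathcal X\times(T/4,T/2)$ this gives
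$$\sum_\lambda e^{-\lambda t}\chi u_\lambda=\sum_\lambda e^{-\lambda t}g_\lambda,$$
where
$$g_\lambda(x)=-\int_0^{T/4}\!\!\int E(x-y,t')\,e^{\lambda t'}[L,\chi]u_\lambda(y)\,dy\,dt'.$$
Both Dirichlet series converge for all $t>T/4$. They therefore agree termwise, so $g_\lambda=\chi u_\lambda$ on $\mathcal X$. Moreover $(L+\lambda)g_\lambda=[L,\chi]u_\lambda$ on $\mathbb R^n$, and the right side vanishes near the closed obstacles. So $g_\lambda$ continues $u_\lambda$ through them. ∎

**Theorem 2 (Obstacles).** Under Assumptions 1 and 2, fix $\sigma$ and a safe set with an obstacle. The drifts $b$ for which martingale barriers are complete lie in the zero set of a nonzero entire function. Hence, for almost every $b$, we have $\epsilon_\infty>\epsilon_*$ for all $T$ and $\mathcal X_0$.

**Proof.**

*Step 1: Some Dirichlet eigenfunction of $\Delta$ is not extendable.* Suppose that all are. Let $H$ be an obstacle and $\theta$ a unit vector. Just beyond a maximizer of $\theta\cdot y$ on $\overline H$ there is a point $x_1\in\mathcal X$ with $\theta\cdot x_1>\max_{\overline H}\theta\cdot y$.

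For $z\in\mathbb C$ put $e_z(y)=e^{z\theta\cdot(y-x_1)}$. Let $w_z$ solve $\Delta w_z=z^2w_z$ in $\mathcal X$, with data $e_z$ on $\partial H$ and $0$ on the rest of $\partial\mathcal X$. Take a cutoff $\chi$ equal to $1$ near $\partial H$ and $0$ near the rest of the boundary. With the Dirichlet resolvent,
$$w_z=\chi e_z+(z^2-\Delta)^{-1}[\Delta,\chi]e_z .$$

Thus $F(z)=w_z(x_1)$ is meromorphic. It has at most simple poles, located where $-z^2$ is an eigenvalue of $-\Delta$. By Green's formula in $\mathcal X$, each residue is a combination of integrals $\int_{\partial H}e_z\partial_\nu\phi$, with $\phi$ in the eigenspace. These integrals vanish by Green's formula in $H$, since $\phi$ is extendable. So $F$ is entire.

The resolvent formula and interior estimates give
$$|F(z)|\le Ce^{C|z|}\big(1+\operatorname{dist}(-z^2,\operatorname{spec}(-\Delta))^{-1}\big).$$
By Weyl's law, for each large $j$ this distance is at least $j^{-C}$ on some circle $|z|=r_j\in[j,j+1]$. By the maximum principle, $F$ has exponential type.

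For real $z$, comparison with $e_z$ gives $0<F(z)\le1$. For $z>0$, comparison with a constant gives $F(z)\le\max_{\partial H}e_z\le e^{-cz}$. Hence
$$\int_{\mathbb R}\frac{\log F(z)}{1+z^2}\,dz=-\infty .$$
This is impossible for a nonzero function of exponential type that is bounded on $\mathbb R$ [16, Chapter III].

*Step 2: Varying the drift.* By Step 1, in some eigenspace the extendable functions form a proper subspace. Take $\phi\ne0$ in that eigenspace, orthogonal to the subspace.

By (1), the projection of $e^{b\cdot x/2}$ onto the eigenspace equals $e^{b\cdot x/2}u_\lambda$ for the corresponding $\lambda$. By Theorem 1, completeness forces $\int_{\mathcal X}\phi\,e^{b\cdot x/2}dx=0$. This integral is a nonzero entire function of $b$. ∎

### 3.4 The Rate of Convergence

By Lemma 3, degree $d$ reproduces $e^{st}\psi_s$ with accuracy $e^{-\Lambda}$ up to $|s|=\Lambda^2$, where $\Lambda\asymp d^{2/3}$. These solutions decay away from the corner of $\Sigma$ when $s$ lies in the second quadrant, and harmonic measure in a quadrant decays quadratically. Approximation should therefore persist until $\Lambda(\Lambda^2/|s|)^2\asymp1$, that is, until $|s|\asymp d^{5/3}$. The next theorem confirms this scale in both directions.

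**Theorem 3 (Sharp rate).** Let Assumptions 1 and 2 hold. For all $d\ge1$:

(i) $\epsilon_d-\epsilon_*\ge c\,d^{-5/3}$;

(ii) if there is no obstacle, $\epsilon_d-\epsilon_*\le C\,d^{-5/3}$.

**Proof.** Since $\epsilon_d$ is nonincreasing and at most $1$, it suffices to treat large $d$.

**Part (i): Lower bound.**

*Step 1: Rescaling.* Put $\Lambda=d^{2/3}$ and $h=d^{-5/6}$. Suppose that, along a subsequence,
$$\eta:=\epsilon_d-\epsilon_*+e^{-\Lambda}=o(h^2).$$
Choose a barrier $v\in\mathcal H_d$ with $v(\cdot,T)\le\epsilon_*+\eta$ on $\mathcal X_0$. Lemma 4 applies at a maximizer of $p(\cdot,T)$.

We have $s\int_{\mathcal X}\psi_s\,d\varpi=\int_{\partial\mathcal X}\partial_\nu\psi_s\,d\varpi$. So Lemma 2(i) gives $|\int\psi_s\,d\varpi|\le C|s|^{-1/2}$ for $\operatorname{Re}s\ge0$. For real $s\ge1$ it also gives $\int\psi_s\,d\varpi\ge cs^{-1/2}$, since $\psi_s\ge\frac12$ where $\rho\le cs^{-1/2}$.

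Consider the polynomial $Q_d(z)=h^{-3}Q(h^{-2}/z)$. The range $|s|\ge C_2\Lambda^2$ becomes the disc $|z|\le Z:=\Lambda^{1/2}/C_2$. In this disc, Lemma 4 gives
$$|Q_d(z)|\le e^{CZ^2},$$
$$|Q_d(z)|\le C(1+|z|)^2\quad\text{if }\operatorname{Re}z\ge0\text{ or }z<0,$$
$$cz^{3/2}-o(1)\le Q_d(z)\le Cz^{3/2}+o(1)\quad\text{if }0<z\le1.\tag{5}$$

*Step 2: Normal families.* Consider either of the two left quarter discs. The function $Q_d(z)/(1-z)^2$ is bounded by $C$ on its radii and by $e^{CZ^2}$ on its arc. Seen from $|z|\le1$, the arc has harmonic measure at most $CZ^{-2}$. The two-constants theorem therefore gives $|Q_d|\le C$ on the unit disc.

A subsequence of $Q_d$ converges to a function holomorphic near $0$. By (5), the limit is comparable to $z^{3/2}$ on $(0,1)$. This contradicts its having a zero of integer order.

**Part (ii): Upper bound.**

*Step 1: A target with a margin.* Let $A\ge1$ be a constant to be chosen. Put
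$$\Lambda=(d/C_1)^{2/3},\qquad h=A^{1/4}\Lambda^{-5/4},$$
and take $d$ so large that $h\le1$. On $\Sigma$ define, for $\alpha>0$,
$$\omega=\Big(1+\frac{\rho+\sqrt t}h\Big)^{-3},\qquad W_\alpha=(1+e^{-\alpha t})\psi_\alpha,\qquad V=\int_1^\infty W_{(\ell h)^{-2}}\,\frac{3\,d\ell}{\ell^4}.$$
On the side, $V-1\asymp\omega$ by direct integration. On the base, $V\asymp\omega$ by Lemma 2(i). Let $c_0$ be a common lower constant in these two relations.

It suffices to find $v\in\mathcal H_d$ with $|v-V|\le c_0\omega$ on $\Sigma$. Such a $v$ is a martingale barrier with $q,f\le C\omega$. Lemma 1 then bounds its excess by $Ch^2\le CA^{1/2}d^{-5/3}$.

By Hahn–Banach, it is enough to prove $|\int V\,d\mu|\le c_0$ for every real measure $\mu$ on $\Sigma$ that annihilates $\mathcal H_d$ and satisfies $\int\omega\,d|\mu|\le1$. Fix such a $\mu$. Its total variation is at most $Ch^{-3}$.

*Step 2: Two bounds for a transform.* Put
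$$\Psi(s)=\int e^{st}\psi_s\,d\mu,\qquad \xi=(h^2s)^{-2}.$$
The variable $\xi$ maps the quadrant $\pi/2<\arg s<\pi$ onto the upper half-plane. It maps the ray $s=re^{3\pi i/4}$ onto the ray $\xi=iy$, with $y=(h^2r)^{-2}$.

Let $\kappa=\operatorname{Im}\xi/|\xi|=|\sin(2\arg s)|$. Use Lemma 2(ii) on the base and the decay of $e^{st}$ on the side. This gives
$$|e^{st}\psi_s|\le C\kappa^{-M}\big(1+|s|^{1/2}(\rho+\sqrt t)\big)^{-3}\quad\text{on }\Sigma .$$
Dividing by $\omega$, we obtain
$$|\Psi|\le C\kappa^{-M}(1+|\xi|^{3/4})\le C\kappa^{-M}|\xi+i|.\tag{6}$$

Next, $\Psi(0)=\int d\mu=0$, and $\psi_s$ is holomorphic near $0$. Together with Lemma 3, this yields
$$|\Psi(re^{3\pi i/4})|\le Ch^{-3}\min(r,e^{-\Lambda})\le e^{-\Lambda/2}\qquad(0<r\le\Lambda^2).\tag{7}$$
This range of $r$ corresponds to $y\ge Y:=\Lambda/A$.

*Step 3: Extending the range.* Fix $0<y<Y$. On the half-plane $\operatorname{Im}\xi\ge y/2$, the function $\Psi\cdot(y/\xi)^M/(\xi+i)$ is bounded by $C$, by (6). On the slit $[iY,i\infty)$ it is bounded by $e^{-\Lambda/2}$, by (7). The harmonic measure of the slit at $iy$ is
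$$\frac2\pi\arcsin\frac{y/2}{Y-y/2}\ \ge\ \frac y{\pi Y}.$$
The two-constants theorem gives
$$|\Psi|\le C(1+y)e^{-Ay/2\pi}\quad\text{at }\xi=iy.\tag{8}$$

*Step 4: Representation of the target.* Let
$$g_\alpha(s)=\frac1s+\frac1{s+\alpha}-\frac2{s-\alpha},$$
which is $O(|s|^{-2})$ at infinity. Let the contour $\mathcal C$ arrive along $\arg s=-3\pi/4$, cross the real axis between $0$ and $\alpha$, and leave along $\arg s=3\pi/4$. Then
$$W_\alpha=\frac1{2\pi i}\int_{\mathcal C}e^{st}\psi_s\,g_\alpha(s)\,ds\quad\text{on }\Sigma .$$
Indeed, on the side we close the contour to the left and obtain $1+e^{-\alpha t}$. On the base we close it to the right, where $\psi_s$ is bounded, and obtain $2\psi_\alpha$.

Integrate this identity against $\mu$. Since $\Psi(0)=0$, the contour may be moved onto the two full rays. For $\alpha\le h^{-2}$ we have $|sg_\alpha(s)|\le C/(1+h^2|s|)$ on these rays. Also $|\Psi(\bar s)|=|\Psi(s)|$. By (7) and (8),
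$$\Big|\int W_\alpha\,d\mu\Big|\le C\int_0^\infty\frac{|\Psi(re^{3\pi i/4})|}{1+h^2r}\,\frac{dr}r\le Ch^{-3}\Lambda e^{-\Lambda}+C\int_0^\infty\frac{(1+y)e^{-Ay/2\pi}}{\sqrt y}\,dy .$$
The right side is at most $o(1)+CA^{-1/2}$. The same bound holds for $V$, which is an average of these $W_\alpha$. Choose $A$ with $CA^{-1/2}\le c_0/2$, and then take $d$ large. ∎

## 4 Semidefinite Programming Computation

Suppose that $\overline{\mathcal X}$, $\partial\mathcal X\times[0,T]$ and $\mathcal X_0$ are basic closed semialgebraic sets, with Archimedean quadratic modules $\mathcal M_I,\mathcal M_B,\mathcal M_T$ as in [1]. Parametrize $v$ by (2). This uses $\binom{n+d}{n}$ coefficients instead of $\binom{n+d+1}{n+1}$. The SOS program for a threshold $\epsilon$ is
$$q\in\mathcal M_I,\qquad v-1\in\mathcal M_B,\qquad\epsilon-v(\cdot,T)\in\mathcal M_T.\tag{9}$$

**Corollary 1.** Under these hypotheses and Assumptions 1 and 2:

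(i) A solution of (9) with $\deg v\le d$ implies $\epsilon\ge\epsilon_*+cd^{-5/3}$.

(ii) Program (9) is feasible for every $\epsilon>\epsilon_*$ if and only if every $u_\lambda$ is extendable.

(iii) Without obstacles, for $\epsilon_*<\epsilon\le1$ it has a solution with $\deg v\le C(\epsilon-\epsilon_*)^{-3/5}$.

**Proof.** Every solution is a martingale barrier. Conversely, if $\epsilon>\epsilon_d$, adding a small constant to a nearly optimal barrier makes all three inequalities strict. By Putinar's theorem [17], strictly positive polynomials belong to these modules. Now apply Theorems 1 and 3. ∎

**Remark 2.** Part (iii) bounds the degree of the barrier, not that of the SOS multipliers. If $n=1$ and $\mathcal X_0$ is an interval, the constraints are univariate. The Markov–Lukács theorem then gives an exact formulation with Gram matrices of order $O((\epsilon-\epsilon_*)^{-3/5})$.

## 5 Illustrative Examples

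In both examples $n\ge2$, $L=\Delta$ and $\mathcal X=\{r_1<|x|<r_2\}$. The proofs are in Appendix B. The relaxed barriers of [1] are complete in all these cases.

**Example 1 (Resonant shells).** Martingale barriers are complete if and only if
$$n=3\qquad\text{and}\qquad\frac{r_1}{r_2-r_1}\ \text{ is an integer}.$$

*Discussion.* The exceptional set in Theorem 2 can be nonempty, so completeness is not a topological property. In $\mathbb R^3$ it holds for $1<|x|<2$ and fails for $1<|x|<3$. In every other dimension $n\ge2$ it fails for both shells.

**Example 2 (A point obstacle).** Let $\mathcal X_0=\{x_0\}$ with $x_0\ne0$. Let $\tau_0$ be the first time that a fixed coordinate of the process has increased by $|x_0|$. As $r_1\to0$ and $r_2\to\infty$,
$$\epsilon_*\to0,\qquad\epsilon_\infty\to P_0:=\mathbb E\big[(1-\tau_0/T)_+^{(n-1)/2}\big].$$

*Discussion.* The process never hits a given point, yet martingale barriers of all degrees assign that event a positive probability. Since $P_0\to1$ as $T/|x_0|^2\to\infty$, the gap $\epsilon_\infty-\epsilon_*$ can be arbitrarily close to one.

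## 6 Conclusion

For nondegenerate constant coefficients and bounded connected safe sets with analytic boundary, the relaxation of Kolmogorov's equation is needed only because of obstacles. With an obstacle it is needed for almost every drift. Without one, exact polynomial martingales converge at the sharp rate $d^{-5/3}$. We leave open the degrees of the SOS multipliers for $n\ge2$, and the corresponding question for affine drift with exponential dependence on time.

## Appendix A

We use two classical inequalities of V. Markov and Bernstein. If $P$ has degree at most $m$ and $|P|\le1$ on $[-1,1]$, then
$$|P^{(j)}|\le m^{2j}/j!\ \text{ on }[-1,1],\qquad|P^{(j)}(0)|\le m^j.\tag{10}$$
We write $G_t(x,y)$ for the transition density of the process killed at time $\tau$, and $\Gamma_t(y)=(4\pi t)^{-n/2}e^{-|y|^2/4t}$.

### Proof of Lemma 1

Optional stopping gives
$$(v-p)(x,t)=\int_{\mathcal X}G_t(x,y)q(y)\,dy+\int_0^t\!\!\int_{\partial\mathcal X}|\partial_{\nu_y}G_{t-t'}(x,y)|\,f(y,t')\,dS\,dt'\ \ge0 .$$
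For $x\in\mathcal X_0$ and $t\in[T/2,T]$, boundary regularity and Hopf's lemma give $G_t(x,y)\asymp\rho(y)$ and $|\partial_{\nu_y}G_t|\asymp1$. The normal derivative is bounded for all $t\le T$, since $\mathcal X_0$ stays away from the boundary. Finally, the Markov property gives
$$(v-p)(x,T)\ge\int G_{T-t}(x,y)(v-p)(y,t)\,dy .$$
The stated bounds follow. ∎

### Proof of Lemma 2

(i) The formula $\psi_s=\mathbb E_xe^{-s\tau}$ gives $|\psi_s|\le1$, and positivity for $s>0$. The function $\psi_s-1$ vanishes on the boundary, and $|L\psi_s|\le|s|$. For $|s|\ge1$, the gradient estimate up to the boundary on balls of radius $|s|^{-1/2}$ gives $|\nabla\psi_s|\le C|s|^{1/2}$. For $|s|\le1$ the global estimate gives $|\nabla\psi_s|\le C|s|$.

For $s\ge1$, the decay follows by comparison, on the ball of radius $\rho(x)$ about $x$, with a multiple of the supersolution $\sum_i\cosh(c\sqrt s\,(y_i-x_i))$. For $0<s\le1$ it is trivial.

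(ii) For complex time $z$ with $\kappa=\cos\arg z>0$, the Gaussian bound [18, Theorem 3.4.8] and (1) give
$$|G_z(x,y)|\le C(\kappa|z|)^{-n/2}e^{-c\kappa|x-y|^2/|z|}.$$
The kernel $R_s$ of the Dirichlet resolvent $(s-L)^{-1}$ is the integral of $e^{-sz}G_z$ along $\arg z=-\frac12\arg s$. On this ray $|e^{-sz}|=e^{-\kappa|sz|}$. Hence, for some $M$,
$$\int|R_s(x,y)|\,(1+|s|^{1/2}|x-y|)^3\,dy\le C\kappa^{-M}|s|^{-1}.$$
Now use $\psi_s=\psi_{|s|}+(|s|-s)R_s\psi_{|s|}$, the decay in (i), and $\rho(x)\le\rho(y)+|x-y|$. ∎

### Proof of Lemma 3

Put $s'=s+\beta$ and $\tilde\psi=e^{b\cdot x/2}\psi_s$, so that $\Delta\tilde\psi=s'\tilde\psi$. Choose $R\ge1$ with $|x|\le R$ on $\mathcal X$. Let $B$ be a large constant to be chosen. Polynomials in this proof have complex coefficients.

**Step 1: Exponentials.** Suppose $\zeta\cdot\zeta=s'$ and $|\zeta|\le B\Lambda$. We claim that $e^{\zeta\cdot x+s't}$ is within $e^{-B\Lambda}$, on $\overline{\mathcal X}\times[0,T]$, of a heat polynomial of degree at most $C_B\Lambda^{3/2}$.

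Write $t=\frac T2(1-\cos\vartheta)$ and expand $e^{s't}=\sum c_mP_m(t)$, where $P_m(t)=\cos m\vartheta$. For $\vartheta=a\pm i\delta$ with $|a|\le\pi$ and $0<\delta\le1$,
$$\operatorname{Re}t\ge ca^2-C\delta^2,\qquad|\operatorname{Im}t|\le C|a|\delta .$$
Since $\arg s=3\pi/4$, it follows that $\operatorname{Re}(st)\le Cr\delta^2$. Shifting the contour in the Fourier coefficients by $\delta=\Lambda^{-1/2}$ gives
$$|c_m|\le\exp(C\Lambda-m\Lambda^{-1/2}).$$

Write $x=(x_1,x')$. For $\varphi=\varphi(x',t)$ define
$$S\varphi=\sum_{j\ge0}\Big(\frac{x_1^{2j}}{(2j)!}+\zeta_1\frac{x_1^{2j+1}}{(2j+1)!}\Big)(\partial_t-\Delta_{x'})^j\varphi .$$
The operator $S$ sends polynomials of degree $m$ to heat polynomials of degree at most $2m+1$. It sends $e^{\zeta'\cdot x'+s't}$ to $e^{\zeta\cdot x+s't}$. By (10) and $\binom{i+l}i\le\binom{2i+2l}{2i}$, for each multi-index $\alpha$,
$$|S(P_m\,x'^\alpha)|\le CB\Lambda R^{|\alpha|}\sum_{i,l\ge0}\frac{(Cm^2)^i}{i!\,(2i)!}\,\frac{(R|\alpha|)^{2l}}{(2l)!}\le CB\Lambda\,e^{Cm^{2/3}+C|\alpha|}.$$
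So the series
$$e^{\zeta\cdot x+s't}=\sum_{m,\alpha}c_m\frac{\zeta'^\alpha}{\alpha!}\,S(P_m\,x'^\alpha)$$
converges absolutely.

For $m\ge N:=K\Lambda^{3/2}$ we have $m\Lambda^{-1/2}\ge K^{1/3}m^{2/3}$. Hence $\sum_m|c_m|e^{Cm^{2/3}}\le e^{C\Lambda}$. For large $K$, its tail over $m\ge N$ is at most $e^{(C-K/2)\Lambda}$. Likewise $\sum_\alpha|\zeta'^\alpha|e^{C|\alpha|}/\alpha!\le e^{CB\Lambda}$, and its tail over $|\alpha|\ge N$ is at most $e^{CB\Lambda-N}$. Keep the terms with $m,|\alpha|<N$, and take $K$ large in terms of $B$. This proves the claim.

**Step 2: Potentials.** Let $\mu$ be a complex measure of variation at most $1$ on $\overline{\mathcal X}\times[0,T]$ that annihilates the heat polynomials of degree at most $C_B\Lambda^{3/2}$. Let $\mu_s$ be the $x$-marginal of $e^{s't}\mu$. Put $U=\Phi*\mu_s$, where $\Phi$ is the decaying fundamental solution of $s'-\Delta$.

For $\pm y_1\ge R+1$, a partial Fourier transform gives
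$$U(y)=\frac1{(2\pi)^{n-1}}\int_{\mathbb R^{n-1}}\frac{e^{-i\xi\cdot y'-\kappa|y_1|}}{2\kappa}\int e^{\pm\kappa x_1+i\xi\cdot x'}d\mu_s(x)\,d\xi,\qquad\kappa=\sqrt{|\xi|^2+s'} .$$
Here $\operatorname{Re}\kappa\ge c(|\xi|+\sqrt r)$ and $r\ge e^{-\Lambda}$. Use Step 1 for $|\xi|\le B\Lambda/2$, and the factor $e^{-\operatorname{Re}\kappa}$ for larger $|\xi|$. On the two half-spaces we obtain
$$|U|\le e^{(C-cB)\Lambda}.\tag{11}$$

The function $U(y)\cos(\sqrt{s'}\,y_0)$ is harmonic on $(\mathbb R^n\setminus\overline{\mathcal X})\times\mathbb R$. It is at most $e^{C\Lambda}$ on each compact subset. Since there is no obstacle, every component of $\mathbb R^n\setminus\overline{\mathcal X}$ meets one of the half-spaces. The three-spheres inequality along finite chains of balls therefore extends (11), with new constants, to every compact subset of $\mathbb R^n\setminus\overline{\mathcal X}$.

**Step 3: Continuation across the boundary.** We use the analytic boundary estimates of [14] in the following form. Suppose a harmonic function has Dirichlet data that are holomorphic in a fixed complex neighbourhood of an analytic boundary portion. Then it continues across each compact part of that portion to a fixed neighbourhood. There it is bounded by a constant times the sum of its supremum and that of the data.

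Apply this to $\tilde\psi(x)\cos(\sqrt{s'}\,y_0)$ on $\mathcal X\times(-1,1)$, whose lateral data are $e^{b\cdot x/2}\cos(\sqrt{s'}\,y_0)$. With Lemma 2(ii), it shows that $\tilde\psi$ solves its equation in a fixed neighbourhood of $\overline{\mathcal X}$ and is at most $e^{C\Lambda}$ there.

Take a cutoff $\chi$ supported in this neighbourhood and equal to $1$ near $\overline{\mathcal X}$. Then
$$\Big|\int e^{s't}\tilde\psi\,d\mu\Big|=\Big|\int U\,[\Delta,\chi]\tilde\psi\,dy\Big|\le e^{(C-cB)\Lambda}\le e^{-2\Lambda}$$
once $B$ is large. By Hahn–Banach, a heat polynomial $w$ of degree at most $C_B\Lambda^{3/2}$ is within $e^{-2\Lambda}$ of $e^{s't}\tilde\psi$. From now on $B$ is fixed.

**Step 4: Restoring the drift.** The function $e^{-b\cdot x/2-\beta t}w$ is within $Ce^{-2\Lambda}$ of $e^{st}\psi_s$. By (1), it equals $F(x+bt,t)$ for an entire solution $F$ of the heat equation.

The polynomial $w$ is bounded by a constant on $\overline{\mathcal X}\times[0,T]$. So Chebyshev's growth estimate gives $|F|\le e^{C\Lambda^{3/2}}$ on each fixed complex polydisc. The $j$th Taylor coefficient of $z\mapsto F(zy,z^2t)$ is a heat polynomial of degree at most $j$. By Cauchy's estimate on $|z|=2$, truncation at a large multiple of $\Lambda^{3/2}$ has error at most $e^{-2\Lambda}$ at $z=1$. Substituting $y=x+bt$ gives the required $v$. ∎

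### Proof of Lemma 4

**Step 1: A crude bound.** By Lemma 1,
$$\int_{\mathcal X}\rho q+\int_0^{T/2}\!\!\int_{\partial\mathcal X}f\le C\eta,\tag{12}$$
and $\int\rho\,v(\cdot,t)\le C$ for $t\le T/2$.

By Markov's inequality on $\mathcal X$, the nonnegative polynomial $v(\cdot,t)$ exceeds half its maximum within distance $cd^{-2}$ of a maximizer. Hence $|v|\le Cd^C$ on $\overline{\mathcal X}\times[0,T/2]$. Apply (10) in $t$, using $d^2=\Lambda^3$ and $\Lambda^j/j!\le e^\Lambda$:
$$|L^jq|=|\partial_t^jv(\cdot,0)|\le Cd^C\frac{(Cd^2)^j}{j!}\le e^{C\Lambda}(C\Lambda)^{2j}\quad\text{on }\overline{\mathcal X}.\tag{13}$$
This proves (i). By the binomial theorem, the last bound also holds for $(L+\beta)^jq$.

**Step 2: An interior bound.** We show that, for each compact $K\subset\mathcal X$,
$$\int_K|\hat v(x,s)|\,dx\le C\eta\qquad(|s|\ge C\Lambda^2).\tag{14}$$
Put $\tilde q=e^{b\cdot x/2}q$. For a measurable $a$ with $|a|\le1$, let
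$$F(r)=\int_Ka(x)\,\underset{|\theta|=1}{\operatorname{avg}}\,\tilde q(x+r\theta)\,dx .$$
This is an even entire function. By (12), $|F|\le C\eta$ on a fixed interval $[-r_0,r_0]$. Pizzetti's formula gives
$$F^{(2j)}(0)=\gamma_j\int_Ka\,\Delta^j\tilde q,\qquad\gamma_j=\underset{|\theta|=1}{\operatorname{avg}}\,\theta_1^{2j}\in[n^{-j},1].$$
So $|F^{(k)}(0)|\le e^{C\Lambda}(C\Lambda)^k$, by (1) and (13).

Let $N$ be the integer part of a large multiple of $\Lambda$. The Taylor polynomial of $F$ of degree $N$ is within $e^{-\Lambda}\le\eta$ of $F$ on $[-r_0,r_0]$. By (10),
$$|F^{(k)}(0)|\le C\eta\,(C\Lambda)^k$$
for $k\le N$. For $k>N$ the same bound follows from $e^{C\Lambda}\le\eta e^k$.

Taking the supremum over $a$ gives $\int_K|(L+\beta)^jq|\le C\eta(C\Lambda)^{2j}$. Since $\hat v=\sum_j(L+\beta)^jq\,(s+\beta)^{-j-1}$, this proves (14).

**Step 3: Test functions near the boundary.** For real $k\ge1$ we construct $\phi_k$, on a collar $\{\rho\le\rho_0\}$ independent of $k$, such that
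$$(L+k^2)\phi_k=0,\qquad\phi_k=1,\ \partial_\nu\phi_k=0\ \text{ on }\partial\mathcal X,\qquad|\phi_k|\le C,\quad|\nabla\phi_k|\le Ck .$$

In normal coordinates, $L$ is the sum of $\partial_\rho^2+a\,\partial_\rho$ and a tangential operator. Put $\phi_k=\varphi\exp(-\frac12\int_0^\rho a)$. The equation becomes
$$\partial_\rho^2\varphi+k^2\varphi=D(\rho)\varphi,$$
where $D(\rho)$ is a second-order operator on $\partial\mathcal X$ with analytic coefficients independent of $k$. Set $\varphi=\sum_j\varphi_j$, where
$$\varphi_0=\cos k\rho+\frac{a|_{\rho=0}}{2k}\sin k\rho,\qquad\varphi_{j+1}(\rho)=\int_0^\rho\frac{\sin k(\rho-\rho')}k\,D(\rho')\varphi_j(\rho')\,d\rho'.$$

Apply Cauchy's estimates on $j$ nested complex neighbourhoods of $\partial\mathcal X$. They show that a product of $j$ operators $D$ applied to $\varphi_0$ has tangential $C^2$ norm at most $C^{j+1}(2j)!$. Since $|\sin k\rho|/k\le\rho$, the nested integrals contribute at most $\rho^{2j}/(2j)!$. So the series converges on a fixed collar, uniformly in $k$. Differentiating the integral equation gives $|\partial_\rho\varphi|\le Ck$.

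**Step 4: The negative axis.** Let $s=-k^2$. Take a cutoff $\chi$ supported in the collar and equal to $1$ near $\partial\mathcal X$. The function $1-\chi\phi_k$ vanishes with its gradient on $\partial\mathcal X$, and its modulus is at most $Ck\rho$. Pair it with $(s-L)\hat v=q$ and apply Green's formula:
$$\int_{\mathcal X}q\,(1-\chi\phi_k)\,d\varpi=sQ(s)+\int_{\mathcal X}\hat v\,[L,\chi]\phi_k\,d\varpi .$$
By (12) and (14), both integrals are at most $Ck\eta$ in modulus. This proves (ii).

**Step 5: The right half-plane.** On $\partial\mathcal X$ we have $\hat v=1/s+\hat f$. Repeated integration by parts gives
$$\hat f=\int_0^{T/4}fe^{-st}dt+e^{-sT/4}\sum_j\partial_t^jf(\cdot,T/4)\,s^{-j-1}.$$
Apply (10) to the primitive of $f\ge0$ on $[0,T/2]$. It gives $|\partial_t^jf(\cdot,T/4)|\le(Cd)^{j+1}\int_0^{T/2}f\,dt$. Since $\operatorname{Re}s\ge0$ and $|s|\ge C_2d$, (12) yields $\int_{\partial\mathcal X}|\hat f|\le C\eta$ when $C_2$ is large.

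Green's formula with the test function $1-\psi_s$ gives
$$sQ(s)-\int_{\mathcal X}\psi_s\,d\varpi=\int_{\mathcal X}q\,(1-\psi_s)\,d\varpi+\int_{\partial\mathcal X}\hat f\,\partial_\nu\psi_s\,d\varpi .$$
By Lemma 2(i) and (12), the right side is at most $C\eta|s|^{1/2}$ in modulus. This proves (iii). ∎

### Proof of Lemma 5

We recall a construction. Take a cutoff of Gevrey order $3/2$ that equals $0$ for $t\le\delta/3$ and $1$ for $t\ge2\delta/3$. Let $g(t)$ be its product with $(4\pi t)^{-1/2}$. Tychonoff's series
$$N(x,t)=\sum_jg^{(j)}(t)\frac{x^{2j}}{(2j)!}$$
is a smooth solution of the one-dimensional heat equation on $\mathbb R^2$. It vanishes for $t<\delta/3$ and equals the heat kernel for $t>2\delta/3$.

Thus $E_0=\Gamma_t\mathbf 1_{t>0}-\prod_iN(x_i,t)$ is a fundamental solution of $\partial_t-\Delta$ supported in the strip. Put $E(x,t)=E_0(x+bt,t)$. Identity (3) follows from $(\partial_t-L)(\chi v)=-[L,\chi]v$. ∎

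## Appendix B

### Proof of the claim in Example 1

Each $u_\lambda$ is radial. Let $\phi_j$ be the $j$th radial eigenfunction, with eigenvalue $k_j^2$. For odd $j$, its outward normal derivatives on the two spheres have the same sign. So $\int\phi_j\ne0$, and $\phi_j$ occurs in (4). Put $\alpha=r_1/(r_2-r_1)$.

If $n=3$, then $\phi_j=\sin(k_j(|x|-r_1))/|x|$ with $k_j=j\pi/(r_2-r_1)$. This function is regular at the origin exactly when $j\alpha\in\mathbb Z$. Since $\phi_1$ occurs in (4), Theorem 1 gives the claim for $n=3$.

Now suppose that completeness holds in dimension $n$, and put $\gamma=n/2-1$. For odd $j$, the function $\phi_j$ is then a multiple of $|x|^{-\gamma}J_\gamma(k_j|x|)$. So $k_jr_1$ and $k_jr_2$ are the $m_j$th and $(m_j+j)$th positive zeros of $J_\gamma$, for some $m_j$.

By McMahon's expansion, the $m$th zero $z$ satisfies
$$z=\Big(m+\frac\gamma2-\frac14\Big)\pi-\frac{4\gamma^2-1}{8z}+O(z^{-3}).$$
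Apply this to both zeros and eliminate the leading term in $k_j$. With a constant $c'>0$, we obtain
$$m_j+\frac\gamma2-\frac14-j\alpha=c'\,\frac{4\gamma^2-1}{k_j}+O(k_j^{-3}).$$
Comparing $j$ with $j+2$ and letting $j\to\infty$ shows that $2\alpha\in\mathbb Z$. The left side then lies in $\frac14\mathbb Z$ and tends to zero, so it eventually vanishes. Hence $4\gamma^2=1$, that is, $n=3$. ∎

### Proof of the claim in Example 2

Points are polar for $n\ge2$, so $\epsilon_*\to0$. The one-dimensional strong Markov property at $\tau_0$ gives the equality in
$$\Gamma_T(x_0-y)\ \ge\ \frac{e^{-(|x_0|+|y|)^2/4T}}{(4\pi T)^{n/2}}=\mathbb E\big[(1-\tau_0/T)^{(n-1)/2}\,\Gamma_{T-\tau_0}(y);\ \tau_0<T\big].\tag{15}$$
The inequality is an equality when $y$ lies on the ray opposite to $x_0$.

**Step 1: Upper bound.** Let $m$ be the image of Lebesgue measure under $y\mapsto-|y|x_0/|x_0|$, and put $V=\Gamma_t*m$. Then $V(0,t)=1$, and $V(x_0,T)=P_0$ by (15). Fix $\delta>0$. For all small $r_1$, the solution
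$$V(x,t+\delta)+2\delta+(|x|^2+2nt)/r_2^2$$
satisfies the barrier inequalities with margin $\delta$.

This solution is a locally uniform limit of heat polynomials on $\mathbb R^n\times[0,T]$. To see this, truncate $m$, write $\Gamma_{t+\delta}$ as a Fourier integral, and expand $e^{i\xi\cdot x-|\xi|^2t}$ in powers of $\xi$. Letting $\delta\downarrow0$ gives $\limsup\epsilon_\infty\le P_0$.

**Step 2: Lower bound.** Take martingale barriers $v_k$ for shells with $r_1\to0$ and $r_2\to\infty$, with $v_k(x_0,T)\le2$. By Harnack's inequality they are locally bounded on $(\mathbb R^n\setminus\{0\})\times(0,T)$. By interior estimates, so are their gradients. Formula (3), with $\delta$ arbitrarily small, then bounds them locally on $\mathbb R^n\times(0,T)$.

Along a subsequence they converge to a solution $v\ge0$ with $v(0,t)\ge1$. Every nonnegative solution on this strip has the form $v=\Gamma_t*m$ for a nonnegative measure $m$ [19].

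For $0<t<T$ we have $v_k(x_0,T)\ge\int G_{T-t}(x_0,y)v_k(y,t)\,dy$, and the killed densities converge to the free one. Fatou's lemma and (15) give
$$\liminf_kv_k(x_0,T)\ge\int\Gamma_T(x_0-y)\,dm(y)\ge\mathbb E\big[(1-\tau_0/T)^{(n-1)/2}v(0,T-\tau_0);\ \tau_0<T\big]\ge P_0 .$$
Hence $\liminf\epsilon_\infty\ge P_0$. ∎
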